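# STRONG STATIONARITY OUTSIDE A SMALL INDEX SET FOR MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS UNDER MPVC-GCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local minimizer of a *mathematical program with vanishing constraints* (MPVC) that satisfies the Guignard-type condition MPVC-GCQ is known to be M-stationary. Under the same assumption, we show that every branch of the program has an M-stationary multiplier which is strongly stationary outside one explicit set $J$ of biactive indices. This set depends neither on the branch nor on the objective function. It has at most $\lfloor (r+1)^2/4\rfloor$ elements, where $r$ is at most the rank deficiency of the active gradients. At any feasible point, the biactive product constraints outside $J$ can be deleted without changing the convex hull of the MPVC-linearized cone. For this statement, the bound is attained for every $r$. For a single objective function, it is attained up to a term of order $r\log r$.

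**Key Words:** Mathematical programs with vanishing constraints, M-stationarity, Strong stationarity, B-stationarity, Guignard constraint qualification, Rank deficiency

**Mathematics Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

This paper deals with the program

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0\quad \forall i=1,\dots,m,\\
& h_j(x)=0\quad \forall j=1,\dots,p,\\
& H_i(x)\ge 0\quad \forall i=1,\dots,l,\\
& G_i(x)H_i(x)\le 0\quad \forall i=1,\dots,l,
\end{array}\tag{1}
$$

where $f,g_i,h_j,G_i,H_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. Achtziger and Kanzow [1] introduced it under the name *mathematical program with vanishing constraints* (MPVC) as a model for problems in topology optimization. Its first order theory is complicated by the *biactive* indices, at which both $G_i$ and $H_i$ vanish. If there are $q$ of them, the feasible set splits locally into $2^q$ branches, and a minimizer need not satisfy the KKT conditions, also called *strong stationarity*, even when all data are linear.

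Hoheisel and Kanzow [9, Theorem 3.4] proved that a local minimizer is M-stationary whenever a weak constraint qualification, MPVC-GCQ, holds. This result has been extended and refined several times, often together with its counterpart for *mathematical programs with equilibrium constraints* (MPECs). Flegel, Kanzow, and Outrata [5] treat general disjunctive programs. Gfrerer [6] characterizes B-stationarity by extended M-stationarity and introduces strong M-stationarity for MPECs. Benko and Gfrerer [2, 3] derive $\mathcal Q_M$-stationarity, which combines M-stationarity with the KKT conditions of selected branches. Harder [7, 8] obtains conditions between M- and strong stationarity from convex combinations of branch multipliers, and [8] also covers MPVCs. For MPECs, Wang and Biegler [14] characterize B-stationarity by one M-stationary multiplier per branch, and they drop the complementarity condition at indices that are read off from computed multipliers.

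Strong stationarity itself is available under MPVC-LICQ and partial versions of it [10, 11], and under conditions on the kernel of the transposed constraint Jacobian [2, 3]. To our knowledge, these works do not determine in advance at which indices strong stationarity survives, for all branches simultaneously, when such assumptions fail.

Our goal is to answer this question. We attach two numbers $\delta\le r$ to a feasible point. The number $r$ counts the independent linear dependencies among the active gradients, as seen on the biactive constraints. The number $\delta$ counts those which involve no biactive $\nabla G_i$. An index belongs to $J$ if its gradient $\nabla G_i$ occurs in a dependency in which the coefficients of the biactive $\nabla G_j$ are nonnegative and at most $\delta+1$ of them are nonzero. At a local minimizer satisfying MPVC-GCQ, we prove that every branch has an M-stationary multiplier which is strongly stationary outside $J$, and that

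$$|J|\le(\delta+1)(r-\delta)\le\lfloor (r+1)^2/4\rfloor ,$$

regardless of the size of $q$.

The new results are the identification of $J$, this bound, and their sharpness. The existence of M-stationary multipliers for the individual branches is not claimed as new, and the fixed point step in our proof follows the idea of Harder [8].

Section 2 fixes the terminology and introduces $J$. The main theorem is proved in Section 3. Section 4 shows that the product constraints outside $J$ are removable and derives a sufficient condition for strong stationarity. Section 5 is devoted to sharpness, and Section 6 contains some closing comments.

Notation: $\mathcal P(I)$ is the set of ordered partitions $(\beta_1,\beta_2)$ of $I$ into two possibly empty sets. The dual cone of $\mathcal C\subseteq\mathbb R^n$ is $\mathcal C^*:=\{a\mid a^Td\ge0\ \forall d\in\mathcal C\}$, and $\operatorname{conv}\mathcal C$ is its convex hull. We put $\operatorname{supp}u:=\{i\mid u_i\neq0\}$. The symbols $e^i$, $e^C$, and $e$ denote a unit vector, the indicator vector of an index set $C$, and the vector of all ones.

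## 2 Preliminaries

Throughout, $x^*$ is a feasible point of (1), and all gradients are evaluated at $x^*$. Let $I_g:=\{i\mid g_i(x^*)=0\}$. We split $\{1,\dots,l\}$ into the sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the two subscripts give the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. After renumbering, $I_{00}=\{1,\dots,q\}$.

We write $\mathcal T(x^*)$ for the Bouligand tangent cone of the feasible set. By [1, Lemma 4], the linearized cone is

$$
\begin{array}{rll}
\mathcal L(x^*)=\{d\in\mathbb R^n\mid & \nabla g_i^Td\le0 & (i\in I_g),\\
&\nabla h_j^Td=0 & (j=1,\dots,p),\\
&\nabla H_i^Td=0 & (i\in I_{0+}),\\
&\nabla H_i^Td\ge0 & (i\in I_{00}\cup I_{0-}),\\
&\nabla G_i^Td\le0 & (i\in I_{+0})\}.
\end{array}
$$

For $K\subseteq I_{00}$, we put

$$\mathcal L_K(x^*):=\{d\in\mathcal L(x^*)\mid(\nabla H_i^Td)(\nabla G_i^Td)\le0\ \ (i\in K)\}.$$

Thus $\mathcal L_\emptyset(x^*)=\mathcal L(x^*)$, while $\mathcal L_{I_{00}}(x^*)$ is the MPVC-linearized cone $\mathcal L_{MPVC}(x^*)$ of [9, 10].

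**Definition 2.1** *At the point $x^*$, we say that*

*(a)* GCQ *holds if $\mathcal T(x^*)^*=\mathcal L(x^*)^*$;*

*(b)* MPVC-GCQ *holds if $\mathcal T(x^*)^*=\mathcal L_{MPVC}(x^*)^*$;*

*(c)* linearized B-stationarity *holds if $\nabla f\in\mathcal L_{MPVC}(x^*)^*$.*

Every local minimizer satisfies $\nabla f\in\mathcal T(x^*)^*$. Under MPVC-GCQ, it is therefore linearized B-stationary. The latter notion goes back to Scheel and Scholtes [12] in the case of MPECs.

By a *multiplier* we mean a vector $\omega=(\lambda,\mu,\eta^G,\eta^H)$ satisfying

$$\nabla f+\sum_{i=1}^m\lambda_i\nabla g_i+\sum_{j=1}^p\mu_j\nabla h_j-\sum_{i=1}^l\eta_i^H\nabla H_i+\sum_{i=1}^l\eta_i^G\nabla G_i=0\tag{2}$$

and

$$
\begin{aligned}
&\lambda_i\ge0\ (i\in I_g),\qquad \lambda_i=0\ (i\notin I_g),\\
&\eta_i^H=0\ (i\in I_{+0}\cup I_{+-}),\qquad \eta_i^H\ge0\ (i\in I_{0-}),\\
&\eta_i^G=0\ (i\in I_{+-}\cup I_{0+}\cup I_{0-}),\qquad \eta_i^G\ge0\ (i\in I_{+0}\cup I_{00}).
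\end{aligned}\tag{3}
$$

The multipliers form a convex polyhedron $\Lambda$. Their biactive components are abbreviated by

$$u(\omega):=(\eta_i^G)_{i\in I_{00}}\ge 0,\qquad v(\omega):=(\eta_i^H)_{i\in I_{00}}.$$

**Definition 2.2** *A multiplier $\omega\in\Lambda$ is called*

*(a)* M-stationary *if $u_i(\omega)v_i(\omega)=0$ for all $i\in I_{00}$;*

*(b)* strong at $i\in I_{00}$ *if $u_i(\omega)=0$ and $v_i(\omega)\ge0$.*

Theorem 3.4 of [9] provides an M-stationary multiplier. The KKT conditions ask for a multiplier that is strong at every $i\in I_{00}$.

A partition $(\beta_1,\beta_2)\in\mathcal P(I_{00})$ determines the *branch* on which $H_i\ge0$, $G_i\le0$ for $i\in\beta_1$, and $H_i=0$ for $i\in\beta_2$. The KKT multipliers of this branch form the set

$$\Lambda(\beta_1,\beta_2):=\{\omega\in\Lambda\mid v_i(\omega)\ge0\ (i\in\beta_1),\ \ u_i(\omega)=0\ (i\in\beta_2)\}.$$

**Lemma 2.3** *Let $K\subseteq I_{00}$. Then $\nabla f\in\mathcal L_K(x^*)^*$ if and only if, for every $(\beta_1,\beta_2)\in\mathcal P(I_{00})$, the set $\Lambda(\beta_1,\beta_2)$ contains a multiplier that is strong at all $i\in I_{00}\setminus K$. In particular, $x^*$ is linearized B-stationary if and only if all sets $\Lambda(\beta_1,\beta_2)$ are nonempty.*

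**Proof.** The cone $\mathcal L_K(x^*)$ is the union, over all partitions, of the polyhedral cones

$$\{d\in\mathcal L(x^*)\mid\nabla G_i^Td\le0\ (i\in\beta_1\cap K),\ \ \nabla H_i^Td=0\ (i\in\beta_2\cap K)\}.$$

By Farkas' lemma, $\nabla f$ lies in the dual of this cone if and only if some $\omega\in\Lambda$ satisfies $u_i(\omega)=0$ for $i\notin\beta_1\cap K$ and $v_i(\omega)\ge0$ for $i\notin\beta_2\cap K$. These conditions say that $\omega$ belongs to $\Lambda(\beta_1,\beta_2)$ and is strong outside $K$. $\square$

We next describe the linear dependencies among the active gradients. Let $U$ be the span of

$$\nabla g_i\ (i\in I_g),\quad \nabla h_j\ (j=1,\dots,p),\quad \nabla H_i\ (i\in I_{0+}\cup I_{0-}),\quad \nabla G_i\ (i\in I_{+0}),$$

and define

$$
\begin{aligned}
V&:=\Big\{(u,v)\in\mathbb R^q\times\mathbb R^q\ \Big|\ \sum_{i\in I_{00}}\big(u_i\nabla G_i-v_i\nabla H_i\big)\in U\Big\},\\
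W&:=\{u\mid (u,v)\in V\text{ for some }v\},\\
r&:=\dim V,\qquad \delta:=\dim\{v\mid(0,v)\in V\}.
\end{aligned}
$$

The space $V$ is a linear image of the space of all dependencies among the active gradients. Hence $r$ is at most their rank deficiency, that is, their number minus their rank. In particular, MPVC-LICQ, which is the linear independence of these gradients, implies $r=0$.

Subtracting two copies of (2) gives

$$\big(u(\omega)-u(\omega'),\,v(\omega)-v(\omega')\big)\in V\qquad\forall\omega,\omega'\in\Lambda.\tag{4}$$

For $S\subseteq I_{00}$, let

$$V_S:=\{(u,v)\in V\mid\operatorname{supp}u\subseteq S\},\qquad W_S:=\{u\in W\mid\operatorname{supp}u\subseteq S\}.$$

The map $(u,v)\mapsto u$ takes $V_S$ onto $W_S$ and has a kernel of dimension $\delta$. Consequently,

$$\dim V_S=\delta+\dim W_S,\qquad\text{in particular}\qquad\dim W=r-\delta.\tag{5}$$

**Definition 2.4** *A vector $w\in W$ is called* short *if $|\operatorname{supp}w|\le\delta+1$. The set $J\subseteq I_{00}$ is the union of the supports of all nonnegative short vectors.*

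Note that $V$, $W$, $r$, $\delta$, and $J$ do not depend on $f$.

## 3 Refined Optimality Conditions under MPVC-GCQ

We start with two properties of $J$. The first one recognizes vectors that are supported in $J$.

**Lemma 3.1** *Let $S\subseteq I_{00}$ satisfy $|S|\le\delta+\dim W_S$. Then $\operatorname{supp}u\subseteq J$ for every nonnegative $u\in W_S$.*

**Proof.** The cone $\{w\in W_S\mid w\ge0\}$ is pointed and polyhedral, so $u$ is a (possibly empty) sum of generators of extreme rays. Let $w$ be such a generator. At least $\dim W_S-1$ of the components $w_i$, $i\in S$, vanish. Otherwise, there would be a vector $w'\in W_S$, not parallel to $w$, with $\operatorname{supp}w'\subseteq\operatorname{supp}w$, and $w\pm\varepsilon w'$ would belong to the cone for small $\varepsilon>0$. Therefore

$$|\operatorname{supp}w|\le|S|-\dim W_S+1\le\delta+1 .$$

Hence $w$ is nonnegative and short, which gives the assertion. $\square$

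The second property bounds the size of $J$. It uses a set function of a type familiar from the principal partition of a matroid.

**Lemma 3.2** *Let $\psi(S):=|S|-(\delta+1)\dim W_S$, and let $\hat J\subseteq I_{00}$ have the largest cardinality among all minimizers of $\psi$. Then $J\subseteq\hat J$ and*

$$|J|\le|\hat J|\le(\delta+1)(r-\delta)\le\lfloor(r+1)^2/4\rfloor.\tag{6}$$

**Proof.** Suppose that a short vector $w$ is not supported in $\hat J$, and put $S:=\hat J\cup\operatorname{supp}w$. Then

$$|\hat J|<|S|\le|\hat J|+\delta+1\qquad\text{and}\qquad\dim W_S\ge\dim W_{\hat J}+1 .$$

Thus $\psi(S)\le\psi(\hat J)$, contrary to the choice of $\hat J$. This proves $J\subseteq\hat J$.

From $\psi(\hat J)\le\psi(\emptyset)=0$ and (5), we get $|\hat J|\le(\delta+1)\dim W=(\delta+1)(r-\delta)$. The two factors are integers with sum $r+1$, which yields the last inequality. $\square$

The following proposition is the key step. As in [8], we apply a fixed point argument to convex combinations of branch multipliers. In addition, we perturb the sign conditions by powers of a small parameter, a device from degenerate linear programming [4]. The order of the powers matters: the conditions on $u$ are perturbed by less than those on $v$, and this is what produces statement (c).

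**Proposition 3.3** *Let $x^*$ be linearized B-stationary, and let $(\beta_1,\beta_2)\in\mathcal P(I_{00})$. Then there exist $\bar\omega\in\Lambda(\beta_1,\beta_2)$ and $Z\subseteq I_{00}$ such that the following statements hold with $S:=Z\cap\beta_1$:*

*(a) $\bar\omega$ is strong at every $i\in I_{00}\setminus Z$, and $v_i(\bar\omega)=0$ for all $i\in S$.*

*(b) $|Z|\le r$.*

*(c) $|S|\le\delta+\dim W_S$.*

**Proof.** The case $q=0$ is covered by Lemma 2.3, so let $q\ge1$. We number the biactive indices so that $\beta_1=\{1,\dots,k\}$ and $\beta_2=\{k+1,\dots,q\}$.

By Lemma 2.3, we can choose $\omega^T\in\Lambda(T,I_{00}\setminus T)$ for every $T\subseteq I_{00}$. For $t\in[0,1]^q$, put

$$\omega(t):=\sum_{T\subseteq I_{00}}\Big(\prod_{i\in T}t_i\prod_{i\notin T}(1-t_i)\Big)\omega^T .$$

The weights are nonnegative and sum to one. Hence $\omega(t)$ lies in the compact set $P:=\operatorname{conv}\{\omega^T\mid T\subseteq I_{00}\}\subseteq\Lambda$. If $t_i=0$, only sets with $i\notin T$ have positive weight. If $t_i=1$, only sets with $i\in T$ do. Therefore

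$$t_i=0\ \Longrightarrow\ u_i(\omega(t))=0,\qquad t_i=1\ \Longrightarrow\ v_i(\omega(t))\ge0.\tag{7}$$

Fix $\tau\in(0,1)$, and define $\phi:[0,1]^q\to\mathbb R^q$ by

$$\phi_i(t):=\begin{cases}v_i(\omega(t))+\tau^i,& i\in\beta_1,\\ u_i(\omega(t))-\tau^i,& i\in\beta_2,\end{cases}$$

where $\tau^i$ is the $i$th power of $\tau$. Let $\Pi$ be the projection onto $[0,1]^q$. By Brouwer's theorem, the map $t\mapsto\Pi(t-\phi(t))$ has a fixed point $t$. At this point,

$$\phi_i(t)>0\ \Longrightarrow\ t_i=0,\qquad\phi_i(t)<0\ \Longrightarrow\ t_i=1.\tag{8}$$

For $i\in\beta_1$, the inequality $\phi_i(t)<0$ is impossible, since (8) and (7) would give $\phi_i(t)\ge\tau^i$. For $i\in\beta_2$, the inequality $\phi_i(t)>0$ is impossible, since they would give $\phi_i(t)=-\tau^i$. Put $\omega_\tau:=\omega(t)$ and $Z_\tau:=\{i\mid\phi_i(t)=0\}$. Using (7) and (8) once more, we obtain

$$
\begin{array}{ll}
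v_i(\omega_\tau)=-\tau^i & (i\in\beta_1\cap Z_\tau),\\
u_i(\omega_\tau)=0,\quad v_i(\omega_\tau)>-\tau^i & (i\in\beta_1\setminus Z_\tau),\\
u_i(\omega_\tau)=\tau^i & (i\in\beta_2\cap Z_\tau),\\
0\le u_i(\omega_\tau)<\tau^i,\quad v_i(\omega_\tau)\ge0 & (i\in\beta_2\setminus Z_\tau).
\end{array}\tag{9}
$$

Since $P$ is compact and there are finitely many index sets, there is a sequence of values $\tau\downarrow0$ along which $Z_\tau$ equals a fixed set $Z$ and $\omega_\tau$ converges to some $\bar\omega\in P$. From now on, $\tau$ runs through this sequence.

(a) Passing to the limit in (9) shows that $\bar\omega\in\Lambda(\beta_1,\beta_2)$ and that (a) holds.

(b) Put $a_\tau:=u(\omega_\tau)-u(\bar\omega)$ and $b_\tau:=v(\omega_\tau)-v(\bar\omega)$. By (4), we have $(a_\tau,b_\tau)\in V$. Moreover, (9) and (a) give

$$(b_\tau)_i=-\tau^i\ \ (i\in S),\qquad(a_\tau)_i=\tau^i\ \ (i\in Z\setminus S),\qquad|(a_\tau)_i|\le\tau^{k+1}\ \ (i\notin S).\tag{10}$$

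Assume that $|Z|>r$. Then the $|Z|$ linear functionals $-v_i$ $(i\in S)$ and $u_i$ $(i\in Z\setminus S)$ are linearly dependent on $V$. Evaluating a nontrivial dependency at $(a_\tau,b_\tau)$ yields $\sum_{i\in Z}\alpha_i\tau^i=0$ with a fixed vector $\alpha\ne0$. A nonzero polynomial cannot have infinitely many roots, so $|Z|\le r$.

(c) Assume that $|S|>\delta+\dim W_S$. By (5), this means $|S|>\dim V_S$. Hence there is a vector $\alpha\neq0$ such that the functional $\sum_{i\in S}\alpha_iv_i$ vanishes on $V_S$. Within $V$, the subspace $V_S$ is the common kernel of the functionals $u_i$, $i\notin S$. Consequently, there are scalars $\gamma_i$ with

$$\sum_{i\in S}\alpha_iv_i=\sum_{i\notin S}\gamma_iu_i\qquad\forall(u,v)\in V.$$

Inserting $(a_\tau,b_\tau)$ and using (10), we arrive at

$$\Big|\sum_{i\in S}\alpha_i\tau^i\Big|\le\tau^{k+1}\sum_{i\notin S}|\gamma_i|.$$

Let $i_0$ be the smallest index in $S$ with $\alpha_{i_0}\ne0$. Since $S\subseteq\beta_1$, we have $i_0\le k$. Dividing by $\tau^{i_0}$ and letting $\tau\downarrow0$ gives $\alpha_{i_0}=0$, a contradiction. $\square$

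We can now prove the main result.

**Theorem 3.4** *Let $x^*$ be a local minimizer of (1) at which MPVC-GCQ holds or, more generally, a linearized B-stationary point. Then, for every $(\beta_1,\beta_2)\in\mathcal P(I_{00})$, there exists a multiplier $(\lambda,\mu,\eta^G,\eta^H)$ satisfying (2), (3), and the following conditions:*

*(a) $\eta_i^G\eta_i^H=0$ $(i\in I_{00})$, $\ \eta_i^H\ge0$ $(i\in\beta_1)$, and $\eta_i^G=0$ $(i\in\beta_2)$.*

*(b) $\eta_i^G=0$ and $\eta_i^H\ge0$ for all $i\in I_{00}\setminus J$.*

*(c) The multiplier is strong at all but at most $r$ indices of $J$.*

*The set $J$ is independent of $f$ and of the partition, and*

$$|J|\le(\delta+1)(r-\delta)\le\lfloor(r+1)^2/4\rfloor .$$

**Proof.** The bound is (6). Given $(\beta_1,\beta_2)$, we apply Proposition 3.3 to the partition

$$\beta_1':=\beta_1\cup(I_{00}\setminus J),\qquad\beta_2':=\beta_2\cap J,$$

and obtain $\bar\omega$, $Z$, and $S=Z\cap\beta_1'$. Write $\bar u:=u(\bar\omega)$ and $\bar v:=v(\bar\omega)$.

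We have $\bar u_i=0$ for $i\notin Z$ and for $i\in\beta_2'$, so $\operatorname{supp}\bar u\subseteq S$. Since $\bar v_i=0$ on $S$, it follows that $\bar u_i\bar v_i=0$ for all $i\in I_{00}$.

By Lemma 2.3, there exists $\omega^0\in\Lambda(\emptyset,I_{00})$, and this multiplier satisfies $u(\omega^0)=0$. Hence (4) gives $\bar u\in W$. Thus $\bar u$ is a nonnegative element of $W_S$. Proposition 3.3 (c) and Lemma 3.1 now imply $\operatorname{supp}\bar u\subseteq J$. Furthermore, $\bar v_i\ge0$ for $i\in I_{00}\setminus J$, because these indices belong to $\beta_1'$. This proves (b).

The sign conditions in (a) follow from $\beta_1\subseteq\beta_1'$ and $\beta_2\subseteq\beta_2'\cup(I_{00}\setminus J)$. Finally, (c) holds because $\bar\omega$ is strong outside $Z$ and $|Z|\le r$. $\square$

The first condition in (a), for a single multiplier, is the conclusion of [9, Theorem 3.4]. Statement (c) is in the spirit of strong M-stationarity for MPECs [6], which works with linearly independent families of active gradients. It concerns each multiplier separately, and its exceptional indices may change with the branch. In contrast, (b) confines the exceptional indices of all $2^q$ branches to one set that is known in advance.

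By Lemma 2.3, the conclusion of Theorem 3.4 implies linearized B-stationarity, so no first order information is lost. We also note that the proofs use $V$ only through (4). For a fixed objective, $V$ may therefore be replaced by the span of the differences in (4), with $W$, $r$, $\delta$, and $J$ redefined accordingly.

## 4 Removable Vanishing Constraints

Since $J$ is independent of the objective, Theorem 3.4 has a purely geometric form which requires no constraint qualification.

**Theorem 4.1** *Let $x^*$ be feasible for (1), and let $J\subseteq K\subseteq I_{00}$. Then*

$$\mathcal L_K(x^*)^*=\mathcal L_{MPVC}(x^*)^*\qquad\text{and}\qquad\operatorname{conv}\mathcal L_K(x^*)=\operatorname{conv}\mathcal L_{MPVC}(x^*).$$

**Proof.** The inclusion $\mathcal L_{MPVC}(x^*)\subseteq\mathcal L_K(x^*)$ gives $\mathcal L_K(x^*)^*\subseteq\mathcal L_{MPVC}(x^*)^*$. Conversely, let $a\in\mathcal L_{MPVC}(x^*)^*$. Then $x^*$ is linearized B-stationary for the objective $f(x):=a^Tx$. Theorem 3.4 (a), (b) and Lemma 2.3 yield $a\in\mathcal L_K(x^*)^*$.

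Both cones are finite unions of polyhedral cones, so their convex hulls are finitely generated and hence closed. Closed convex cones with the same dual coincide. $\square$

The choice $K=\emptyset$ gives a sufficient condition for strong stationarity.

**Corollary 4.2** *Suppose that every nonzero nonnegative vector in $W$ has at least $\delta+2$ nonzero components. Then MPVC-GCQ and GCQ are equivalent at $x^*$. If one of them holds and $x^*$ is a local minimizer, then $x^*$ is a KKT point.*

**Proof.** The assumption means $J=\emptyset$. Hence $\mathcal L(x^*)^*=\mathcal L_{MPVC}(x^*)^*$ by Theorem 4.1. The second statement follows from Theorem 3.4 (b). $\square$

This condition permits an arbitrarily large rank deficiency, as the next example shows.

**Example 4.3** Let $1\le s\le q=l$, $m=p=0$, and $x=(y,z)\in\mathbb R^{q-s+1}\times\mathbb R^s$. Let $H_1,\dots,H_q$ be linear functions of $y$ whose gradients span $\mathbb R^{q-s+1}$. Let $G_1,\dots,G_q$ be linear functions of $(y,z)$ such that any $s$ of the partial gradients $\nabla_zG_i$ are linearly independent.

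At $x^*=0$, we have $\delta=s-1$ and $r=q-1$. Every $u\in W$ satisfies $\sum_iu_i\nabla_zG_i=0$. Thus a nonzero $u\in W$ has at least $s+1=\delta+2$ nonzero components, and $J=\emptyset$. MPVC-GCQ holds because the feasible set is the closed cone $\mathcal L_{MPVC}(0)$. Hence the origin is a KKT point for every objective that it minimizes locally. MPVC-LICQ fails for $q\ge2$, and for $s\ge2$ even the gradients $\nabla H_i$ are linearly dependent.

A special case is

$$H_1=x_1,\quad H_2=x_2,\quad G_1=x_1+x_3,\quad G_2=x_2-x_3,\quad f=-x_1-x_2 .$$

The multipliers are given by $u=(t,t)$ and $v=(t-1,t-1)$ with $t\ge0$. Those with $t\in\{0,1\}$ are M-stationary, but none satisfies Theorem 3.4 (b). Indeed, $(1,0,-1)$ is a feasible descent direction. $\Diamond$

For the MPVC-convex programs of [9], the product constraints outside $J$ can be deleted from the program itself.

**Corollary 4.4** *Let $f$ and all $g_i$ be convex, and let all $h_j,G_i,H_i$ be affine. Let $x^*$ be a local minimizer of (1) satisfying MPVC-GCQ. Then $x^*$ remains a local minimizer after the constraints $G_i(x)H_i(x)\le0$, $i\in I_{00}\setminus J$, have been deleted.*

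**Proof.** Let $x$ be feasible for the relaxed program and close to $x^*$, and put $d:=x-x^*$. Convexity gives $\nabla g_i^Td\le g_i(x)\le0$ for $i\in I_g$. For $i\in I_{0+}$, we have $G_i(x)>0$ and hence $H_i(x)=0$. For $i\in I_{+0}$, we have $H_i(x)>0$ and hence $G_i(x)\le0$. Since $h_j,G_i,H_i$ are affine, it follows that $d\in\mathcal L_J(x^*)$. Theorem 4.1 now yields $f(x)-f(x^*)\ge\nabla f^Td\ge0$. $\square$

The definition of $J$ involves a search for sparse vectors. This search can be avoided by working with the set $\hat J$ from Lemma 3.2.

**Proposition 4.5** *If the active gradients are given as rational vectors, one can compute in polynomial time a set $\hat J\subseteq I_{00}$ such that $|\hat J|\le\lfloor(r+1)^2/4\rfloor$ and $\mathcal L_{\hat J}(x^*)^*=\mathcal L_{MPVC}(x^*)^*$.*

**Proof.** For $S,S'\subseteq I_{00}$, we have $W_{S\cap S'}=W_S\cap W_{S'}$ and $W_S+W_{S'}\subseteq W_{S\cup S'}$. Hence $S\mapsto\dim W_S$ is supermodular, and $S\mapsto(q+1)\psi(S)-|S|$ is submodular. Since $\psi$ is integer-valued and $|S|\le q$, a minimizer of this function is a minimizer of $\psi$ of largest cardinality.

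The function values are obtained by Gaussian elimination, and a submodular function given by an evaluation oracle can be minimized in polynomial time [13]. Lemma 3.2 and Theorem 4.1 complete the proof. $\square$

It was suggested in [9] that MPVCs are simpler than MPECs. The following example makes one difference precise: Theorem 4.1 has no analogue for complementarity constraints.

**Example 4.6** For $y,z\in\mathbb R^q$, consider the constraints

$$y\ge0,\qquad z\ge0,\qquad y_iz_i=0\ \ (i=1,\dots,q),\qquad e^T(y-z)=0 .$$

The feasible set is a cone and equals its MPEC-linearized cone at the origin. The gradients of the linear constraints have rank deficiency one.

If $y_iz_i=0$ is deleted, the point $(e^i,e^i)$ becomes feasible. Suppose it were a sum of originally feasible points. Each summand would vanish outside the index $i$ and satisfy both $y_i=z_i$ and $y_iz_i=0$, so it would be zero. Hence none of the $q$ product constraints can be deleted without enlarging the convex hull. $\Diamond$

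## 5 Sharpness of the Results

Let $x^*$ be linearized B-stationary. We call $i\in I_{00}$ *indispensable* for $f$ if some set $\Lambda(\beta_1,\beta_2)$ contains no multiplier that is strong at $i$. By Lemma 2.3, such an index belongs to every set $K$ with $\nabla f\in\mathcal L_K(x^*)^*$. Theorem 3.4 shows that all indispensable indices lie in $J$.

Our examples are specified through their multiplier sets. The next lemma turns them into programs.

**Lemma 5.1** *Let $V\subseteq\mathbb R^q\times\mathbb R^q$ be a subspace, and let $\bar v\in\mathbb R^q$. Then there is a program (1) with linear data, $m=p=0$, and $l=q$, which has the following properties at $x^*=0$:*

*(a) All indices are biactive, the associated space from Section 2 is $V$, and MPVC-GCQ holds.*

*(b) The multipliers are the pairs $(u,v)\in(0,\bar v)+V$ with $u\ge0$.*

*(c) The origin is a global minimizer if all sets $\Lambda(\beta_1,\beta_2)$ are nonempty.*

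*The constraints can be chosen independently of $\bar v$.*

**Proof.** Let $n:=2q$, and let $E$ be the orthogonal projector onto $V^\perp$. Define linear functions by

$$\nabla G_i:=E(e^i,0),\qquad\nabla H_i:=-E(0,e^i),\qquad\nabla f:=-E(0,\bar v).$$

Then $\sum_i(u_i\nabla G_i-v_i\nabla H_i)=E(u,v)$, and (2) reads $E(u,v-\bar v)=0$. This identifies $V$ and the multipliers. The feasible set is the closed cone $\mathcal L_{MPVC}(0)$, which equals its tangent cone at the origin. Hence MPVC-GCQ holds, and (c) follows from Lemma 2.3. $\square$

For instance, take $V=\{(t,t)\mid t\in\mathbb R^q\}$ and $\bar v=-e$. The choice $t=e^{\beta_1}$ gives an element of $\Lambda(\beta_1,\beta_2)$, so the origin is a minimizer. Since $v=u-e$, no multiplier is strong at any of the $q=r$ indices. The number $r$ in Theorem 3.4 (c) therefore cannot be lowered.

We next show that, for $\delta<q$, the set $J$ is the smallest one that can be specified in terms of $W$ and $\delta$.

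**Proposition 5.2** *Let $W\subseteq\mathbb R^q$ be a subspace, let $0\le\delta<q$ be an integer, and let $i_0$ belong to the set $J$ determined by $W$ and $\delta$. Then there is a program (1) with linear data and these values of $W$ and $\delta$ such that the origin is a global minimizer satisfying MPVC-GCQ and $i_0$ is indispensable.*

**Proof.** Choose a nonnegative short vector $w\in W$ with $w_{i_0}=1$, and put $C:=\operatorname{supp}w$. Since $|C|-1\le\delta\le q-1$, there is a subspace $Y$ of dimension $\delta$ with

$$\Big\{z\ \Big|\ \operatorname{supp}z\subseteq C,\ \sum_{i\in C}z_i=0\Big\}\subseteq Y\subseteq\Big\{z\ \Big|\ \sum_{i\in C}z_i=0\Big\}.$$

We apply Lemma 5.1 with $V:=\{(u,\,u_{i_0}e^C+z)\mid u\in W,\ z\in Y\}$ and $\bar v:=-e^C$. This space has the prescribed $W$ and $\delta$. The multipliers are given by

$$u\in W,\qquad u\ge0,\qquad v=(u_{i_0}-1)e^C+z,\qquad z\in Y .$$

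Let $(\beta_1,\beta_2)$ be a partition. If $C\subseteq\beta_1$, we take $u=w$ and $z=0$, so that $v=0$. Otherwise, we choose $i\in C\cap\beta_2$ and take $u=0$ and $z=e^C-|C|e^i$, so that $v=-|C|e^i$. In both cases, we obtain an element of $\Lambda(\beta_1,\beta_2)$. Hence the origin is a global minimizer.

Every element of $\Lambda(I_{00},\emptyset)$ satisfies $0\le\sum_{i\in C}v_i=|C|(u_{i_0}-1)$. Thus $u_{i_0}\ge1$, and $i_0$ is indispensable. $\square$

It remains to examine the quadratic bound. Part (a) of the next result refers to Theorem 4.1, where one set has to serve all objectives. Part (b) refers to a single objective.

**Theorem 5.3** *The following statements hold:*

*(a) For all integers $0\le\delta<r$, there are constraints of the form (1) with linear $G_i,H_i$ which have these values of $\delta$ and $r$ at $x^*=0$, satisfy $q=(\delta+1)(r-\delta)$, and have the property*

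$$\operatorname{conv}\mathcal L_K(0)\ne\operatorname{conv}\mathcal L_{MPVC}(0)\qquad\forall K\subsetneq I_{00}.$$

*For $\delta=\lfloor r/2\rfloor$, we have $q=\lfloor(r+1)^2/4\rfloor$.*

*(b) Let $r\ge1$ and $s:=\lceil\log_2r\rceil$. Then there is a program (1) with linear data such that the origin is a global minimizer satisfying MPVC-GCQ, $\dim V=r$, and*

$$s+\lfloor(r+1-s)^2/4\rfloor$$

*indices are indispensable for its objective.*

**Proof.** Both parts use the same construction. Let $s\ge0$ and $c,k\ge1$ be integers. The biactive indices consist of $s$ *selectors* $\nu=1,\dots,s$ and of the pairs $(j,i)$ with $1\le j\le c$ and $1\le i\le k$. The pairs with a fixed $j$ form *row* $j$. Let $\ell_1,\dots,\ell_c$ be affine functions on $\mathbb R^s$ (constants if $s=0$) with the following property:

$(\ast)$ For every $a\in\{0,1\}^s$, the values $\ell_j(a)$ are nonnegative integers, and at most one of them is zero.

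Consider the affine space of all $(u,v)$ of the form

$$u_\nu=t_\nu,\qquad v_\nu=t_\nu-1,\qquad u_{ji}=y_j,\qquad v_{ji}=y_j+z_i-1+k\,\ell_j(t),\tag{11}$$

where $t\in\mathbb R^s$, $y\in\mathbb R^c$, and $z\in\mathbb R^k$ with $e^Tz=0$. It has the form $(0,\bar v)+V$, so Lemma 5.1 applies. The parametrization is injective, and $u=0$ holds exactly when $t=0$ and $y=0$. Hence

$$r=s+c+k-1,\qquad\delta=k-1,\qquad q=s+ck .$$

We claim that the origin is a global minimizer. Given $(\beta_1,\beta_2)$, put $t_\nu:=1$ for $\nu\in\beta_1$ and $t_\nu:=0$ for $\nu\in\beta_2$. The branch conditions then hold at all selectors. For the rows, we distinguish three cases:

1) No $\ell_j(t)$ vanishes. Take $y=0$ and $z=0$.

2) $\ell_j(t)=0$, and row $j$ is contained in $\beta_1$. Take $y=e^j$ and $z=0$. Then $v_{ji}=0$ for all $i$.

3) $\ell_j(t)=0$, and $(j,i_0)\in\beta_2$ for some $i_0$. Take $y=0$ and $z=e-ke^{i_0}$. Then $v_{ji}=0$ for all $i\ne i_0$.

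In each case, every row $j'$ with $\ell_{j'}(t)\ge1$ satisfies $u_{j'i}=0$ and $v_{j'i}\ge(1-k)-1+k=0$ for all $i$. By $(\ast)$, all rows have been accounted for. Thus $\Lambda(\beta_1,\beta_2)\neq\emptyset$, and the claim follows from Lemma 5.1 (c).

Summing (11) over a row gives $\sum_iv_{ji}=k(y_j-1)+k^2\ell_j(t)$. Therefore every multiplier satisfies

$$v_{ji}\ge0\ \ \forall i\quad\text{and}\quad\ell_j(t)\le0\qquad\Longrightarrow\qquad u_{ji}=y_j\ge1\ \ \forall i.\tag{12}$$

(a) Let $s:=0$, $k:=\delta+1$, and $c:=r-\delta$. Fix a row $j$, and put $\ell_j:=0$ and $\ell_{j'}:=1$ for $j'\ne j$. Then $(\ast)$ holds. By (12), no element of $\Lambda(I_{00},\emptyset)$ is strong at an index of row $j$. All these indices are therefore indispensable.

Changing $j$ changes only $\bar v$, and hence only the objective. So, for one fixed system of constraints, each index is indispensable for some linear objective. It follows that $\mathcal L_K(0)^*\neq\mathcal L_{MPVC}(0)^*$ for every $K\subsetneq I_{00}$, and the convex hulls differ as well.

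(b) Let $s:=\lceil\log_2r\rceil$, $c:=\lfloor(r+1-s)/2\rfloor$, and $k:=\lceil(r+1-s)/2\rceil$. Since $s\le r-1$, we have $c,k\ge1$. Moreover,

$$s+c+k-1=r,\qquad ck=\lfloor(r+1-s)^2/4\rfloor,\qquad c\le r\le2^s .$$

Choose distinct vectors $a^1,\dots,a^c\in\{0,1\}^s$, and put

$$\ell_j(t):=\sum_{\nu:\,a^j_\nu=0}t_\nu+\sum_{\nu:\,a^j_\nu=1}(1-t_\nu).$$

On $\{0,1\}^s$, this is the Hamming distance from $a^j$, so $(\ast)$ holds.

Every selector is indispensable, because $v_\nu=u_\nu-1$. For row $j$, consider the partition with $\beta_2:=\{\nu\mid a^j_\nu=0\}$. Each element of $\Lambda(\beta_1,\beta_2)$ has $t_\nu=0$ if $a_\nu^j=0$, and $t_\nu\ge1$ if $a_\nu^j=1$. Hence $\ell_j(t)\le0$. Since row $j$ lies in $\beta_1$, (12) shows that the multiplier is not strong at any index of this row. Thus all $s+ck$ indices are indispensable. $\square$

## 6 Final Remarks

At a local minimizer satisfying MPVC-GCQ, the multipliers of all branches can be chosen M-stationary and strongly stationary outside a set of at most $\lfloor(r+1)^2/4\rfloor$ biactive indices. This set is determined by the short nonnegative dependencies among the active gradients. For rational gradients, a superset obeying the same bound can be computed in polynomial time.

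The bound is exact when the set has to be independent of the objective. For a single objective, Theorems 3.4 and 5.3 (b) show that the largest possible number of indispensable indices is $r^2/4+O(r\log r)$, but we have not determined the lower order term. It would also be of interest to obtain sharp bounds for the block vanishing constraints of [11], in which one function $H_i$ controls several constraints.
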